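# From Margin to Sparsity and Back: Optimal Compression for Every Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, for every kernel and up to a universal constant, how much sparsity a large margin guarantees. Let $d$ be the largest number of inputs that the kernel can shatter at margin $\gamma$. Every training set separable at margin $\gamma$ contains at most $120d$ examples from which a consistent kernel classifier can be reconstructed, and some training set requires more than $d/10$. This proves the sample compression conjecture for all classes of large margin kernel classifiers. The scheme is stable and needs no knowledge of $\gamma$ or $d$. Its generalisation error on $m$ examples is $O((d+\ln(1/\delta))/m)$, which is optimal for each individual kernel, and $d$ may be measured on the training set itself. A variant retains margin $\gamma/(1+\varepsilon)$ with $O(d/\varepsilon)$ examples, for $0<\varepsilon\le1$.

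## 1 Introduction

Graepel, Herbrich and Williamson [14] observed that Novikoff's mistake bound [21] is also a statement about sparsity. If data in a ball of radius $R$ can be separated with margin $\gamma$, then the kernel perceptron finds a consistent classifier with at most $R^2/\gamma^2$ terms. They suggested that sparsity, more than margin, may be the basic explanation of generalisation. For a given kernel, however, the capacity of large margin classifiers is the number $d_\gamma$ of inputs that can be shattered at margin $\gamma$. Both $R^2/\gamma^2$ and the dimension of the feature space can exceed $d_\gamma$ by an arbitrary factor. If sparsity is to account for all that a margin achieves, then $O(d_\gamma)$ examples ought to suffice.

This is the *sample compression conjecture* [19, 12] for large margin classes, and the general theory does not provide it. For ordinary classes of VC dimension $d$ the best known compression size is $O(d^2\log^2 d)$ [5]. *Stable* schemes, which give error bounds without a logarithmic factor [4, 15], can require $\Omega(d^2)$ examples [18]. Moreover, large margin classifiers are only partial concepts, undefined inside the margin. Partial classes of VC dimension one may have no bounded compression at all [2], and large margin classes cannot in general be completed to ordinary classes of bounded VC dimension [3].

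In this paper we show that *for every kernel and every margin, the sparsity that can be guaranteed equals $d_\gamma$ up to a constant factor*, and that one stable compression scheme attains it. We use a known convex program [10] that fits an ellipsoid inside the set of consistent classifiers. We prove that its Lagrange multipliers, suitably scaled, sum to $O(d_\gamma)$. We also prove that adding a misclassified example raises the value of the program by more than deleting an example with a small multiplier lowers it. The subset that maximises this value, less a fixed price per example, is then the desired compression set.

Section 2 introduces the program and a perceptron-like algorithm based on it. Section 3 proves a convergence theorem with optimal sparsity. Section 4 contains the main result and its converse, and Section 5 draws consequences for kernel learning.

## 2 (Dual) Gaussian Margin Machines

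Let $k$ be a kernel on a set $\mathcal X$, with feature map $\phi$ into a real Hilbert space $\mathcal K$. We represent an example $(x,y)\in\mathcal X\times\{-1,+1\}$ by $z=y\phi(x)$, and a training set by a sequence $Z=(z_1,\dots,z_m)$. A classifier $w\in\mathcal K$ is *consistent* with $Z$ if $\langle w,z_i\rangle>0$ for all $i$, and $Z$ is *separable* if such a $w$ exists. The margin of $w$ is $\min_i\langle w,z_i\rangle/\|w\|$. Its largest value, attained by the support vector machine (SVM), is the margin $\gamma_Z$ of $Z$. When examples are drawn iid from a distribution $\mathbf P$, we write $\operatorname{err}(w)=\mathbf P[\langle w,z\rangle\le0]$.¹

**Definition 1 (Margin Dimension).** Vectors $z_1,\dots,z_p$ are *$\gamma$-shattered* if for every $s\in\{-1,+1\}^p$ there is a $w$ with $\|w\|\le1$ and $s_i\langle w,z_i\rangle\ge\gamma$ for all $i$. For $A\subseteq\mathcal K$, let $d_\gamma(A)$ be the largest number of $\gamma$-shattered vectors in $A$. We put
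$$d_\gamma=d_\gamma(\phi(\mathcal X)),\qquad d_Z=d_{\gamma_Z}(Z).$$

Thus $d_\gamma$ is the VC dimension of the partial class of $\gamma$-margin classifiers, or equivalently the fat-shattering dimension of the unit ball of $\mathcal K$. Shattering is unaffected by the signs of the vectors. Hence $1\le d_Z\le d_\gamma$ whenever $Z$ is nonempty and $\gamma_Z\ge\gamma>0$.

For a positive definite operator $C$, write $\|z\|_C=\langle z,Cz\rangle^{1/2}$.

**Definition 2 (Gaussian Margin Machine).** Fix an *offset* $b\ge0$. For a finite separable sequence $T$, let $F(T)$ be the value and $(w_T,C_T)$ the solution of
$$\text{minimise }\ J(w,C)=\|w\|^2+\operatorname{tr}(C-I)-\ln\det C\quad\text{subject to}\quad\langle w,z\rangle\ge b+\|z\|_C\ \ (z\in T).\tag{1}$$
Here $w$ and $C\succ0$ are defined on a finite-dimensional subspace containing $T$. A vector $z$ is *safe* for $T$ if
$$\langle w_T,z\rangle>b+\tfrac12\|z\|_{C_T}.$$

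For $b=0$ this is the hard-constraint form of the machine of Crammer, Mohri and Pereira [10]. The offset will be needed only when we wish to retain the margin. Members of $T$ are safe for $T$, and safe examples are classified correctly. The empty sequence has $F=0$ and solution $(0,I)$.

In the variables $(w,C^{1/2})$, as in [9], the constraints are convex and the objective is strictly convex with compact sublevel sets. A large multiple of a consistent classifier, with $C=I$, is strictly feasible. So (1) has a unique solution, characterised by the Karush–Kuhn–Tucker conditions. Squaring is a diffeomorphism of the positive definite cone, so stationarity may be computed with respect to $C$.

Write $(w,C)$ for the solution, and for $z_j\in T$ put
$$\sigma_j=\|z_j\|_C,\qquad u_j=z_j/\sigma_j,\qquad v_j=C^{1/2}u_j .$$
If the $j$th multiplier is denoted by $2\lambda_j/\sigma_j\ge0$, the conditions read
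$$w=\sum_j\lambda_ju_j,\qquad C^{-1}=I+\sum_j\lambda_ju_ju_j^{\top},\qquad \lambda_j>0\ \Rightarrow\ \langle w,z_j\rangle=b+\sigma_j.\tag{2}$$
We call $\lambda_j$ the *weight* of $z_j$. If the weights are not unique, any choice will do. From (2),
$$C\preceq I,\qquad\|v_j\|=1,\qquad\sum_j\lambda_jv_jv_j^{\top}=I-C\preceq I.\tag{3}$$

Conditions (2) remain true when the subspace is enlarged and $C$ is extended by the identity. The choice of subspace is therefore immaterial, and each argument below may be carried out in the span of the finitely many vectors it involves. In particular, (1) can be set up from the Gram matrix of $T$, and $w_T$ is a kernel expansion over $T$.

**Definition 3 (Exchange Perceptron).** Start with $T$ empty. On receiving an example $z$ that is not safe for $T$, perform the following *update*:

1. Add $z$ to $T$ and solve (1).
2. While some member of $T$ has weight at most $1/12$, delete one such member and solve (1) again.

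On a training set, continue in any order until every example is safe, and return $w_T$.

The idea of discarding constraints of small weight comes from Vaidya's cutting plane method [24]. That of measuring progress by an inscribed ellipsoid comes from Tarasov, Khachiyan and Erlikh [23]. The guarantees of those methods depend on the ambient dimension, which here may be infinite.

## 3 Novikoff's Theorem with Optimal Sparsity

We begin with the shape of a set of small margin dimension. Related geometric estimates of shattering dimensions can be found in [20]. We use Sauer's lemma [22]: a set of more than $\sum_{i\le d}\binom pi$ sign vectors of length $p$ shatters some $d+1$ coordinates.

**Lemma 1 (Width Lemma).** *Let $A\subseteq\mathcal K$ be finite.*

*(a) If $d\ge\max\{d_\gamma(A),1\}$ is an integer, then $A$ lies within distance $\gamma\sqrt{6d}$ of a subspace of dimension at most $2d$.*

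*(b) If $A$ lies within distance $\rho$ of a subspace of dimension $n$, then $d_\gamma(A)\le 2n+\rho^2/\gamma^2$.*

*Proof.* (a) We may assume that the span of $A$ has dimension greater than $2d$. Choose $z_1,\dots,z_{2d}\in A$ spanning a parallelepiped of the largest possible volume $V$. Let $z_0\in A$ be farthest from their span, at distance $\rho>0$.

These $2d+1$ vectors span volume $\rho V$, and any $2d$ of them span volume at most $V$. Each is therefore at distance at least $\rho$ from the span of the others. Hence the dual basis $z_0^*,\dots,z_{2d}^*$ of their span satisfies $\|z_i^*\|\le1/\rho$. For uniformly random signs $s$, the vector $w_s=\gamma\sum_is_iz_i^*$ satisfies
$$s_i\langle w_s,z_i\rangle=\gamma\ \text{ for all } i,\qquad \mathbf E\|w_s\|^2\le 3d\gamma^2/\rho^2 .$$
If $\rho^2>6d\gamma^2$, Markov's inequality gives $\|w_s\|\le1$ for more than $2^{2d}=\sum_{i\le d}\binom{2d+1}{i}$ sign vectors. By Sauer's lemma some $d+1$ vectors are then $\gamma$-shattered, a contradiction.

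(b) Let $z_1,\dots,z_p$ be $\gamma$-shattered. Testing against the classifier for the signs of $a$ shows that $\|\sum_ia_iz_i\|\ge\gamma\|a\|_1$ for all $a\in\mathbb R^p$. Write $z_i=e_i+t_i$, with $e_i$ in the subspace and $\|t_i\|\le\rho$. Let $\Pi$ be the orthogonal projection of $\mathbb R^p$ onto $\{a:\sum_ia_ie_i=0\}$. Its rank is at least $p-n$. For random signs $s$ and $a=\Pi s$,
$$\gamma(p-n)\le\gamma\,\mathbf E\langle s,a\rangle\le\gamma\,\mathbf E\|a\|_1\le\mathbf E\Big\|\sum_ia_it_i\Big\|\le\sqrt{\operatorname{tr}(\Pi G)}\le\rho\sqrt p,$$
where $G$ is the Gram matrix of the $t_i$. Thus $p\le n+p/2+\rho^2/(2\gamma^2)$. $\square$

The next lemma converts margin dimension into a bound on the total weight.

**Lemma 2 (Weight Lemma).** *Let $T$ have margin at least $\gamma$, let $d\ge\max\{d_\gamma(T),1\}$ be an integer, and put $\beta=b/\gamma$. Then*
$$\|w_T\|\le\beta+\sqrt{10d},\qquad\sum_j\lambda_j\le10d+\beta\sqrt{6d}.$$

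*Proof.* Write $(w,C)$ for the solution, $\Lambda=\sum_j\lambda_j$ and $a=\sum_j\lambda_j/\sigma_j$. If $w^*$ is a unit vector with margin at least $\gamma$, then (2) gives $\gamma a\le\langle w^*,w\rangle\le\|w\|$.

Let $E$ be the subspace from Lemma 1(a), let $\rho=\gamma\sqrt{6d}$, and let $\Pi$ be the orthogonal projection onto $C^{1/2}E$. Since $C\preceq I$, we have $\|(I-\Pi)v_j\|\le\min\{1,\rho/\sigma_j\}$. Consequently
$$1=\|v_j\|^2\le\|\Pi v_j\|^2+\rho/\sigma_j .$$
Multiplying by $\lambda_j$, summing and using (3) yields
$$\Lambda\le\operatorname{tr}\Pi+\rho a\le2d+\sqrt{6d}\,\|w\|.\tag{4}$$
On the other hand, (2) and (4) give
$$\|w\|^2=\sum_j\lambda_j\langle w,u_j\rangle=\Lambda+ba\le2d+(\sqrt{6d}+\beta)\|w\|.$$
If $\|w\|\ge\sqrt{10d}$, division by $\|w\|$ gives $\|w\|\le\beta+(2/\sqrt{10}+\sqrt6)\sqrt d\le\beta+\sqrt{10d}$. This proves the first claim. The second follows from (4), since $2+\sqrt{60}<10$. $\square$

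We also need to know how the solution responds to a change in $T$. The estimates must not depend on the radius of the data or on the conditioning of $C_T$. Put $g(r)=r^2/(1+r)$, so that $0\le g'(r)<1$ for $r\ge0$.

**Lemma 3 (Perturbation Lemma).** *Let $(w,C)$ solve (1) for $T$, and let $(w',C')$ be any pair with $C'\succ0$. For $z\ne0$ define*
$$\Delta(z)=\frac{(\langle w',z\rangle-\|z\|_{C'})-(\langle w,z\rangle-\|z\|_C)}{\|z\|_C},$$
*and put $\Delta_j=\Delta(z_j)$. There is an $r\ge0$ such that*
$$J(w',C')-J(w,C)\ge g(r)+2\sum_j\lambda_j\Delta_j\tag{5}$$
*and, for all $z\neq0$,*
$$|\Delta(z)|\le2r+\sum_j\lambda_j|\Delta_j|.\tag{6}$$

*Proof.* With $\|\cdot\|_{\mathrm F}$ denoting the Frobenius norm, put
$$h=w'-w,\qquad N=(C^{-1/2}C'C^{-1/2})^{1/2},\qquad r^2=\|h\|^2+\|N-I\|_{\mathrm F}^2 .$$
Let $\tau_j=\|u_j\|_{C'}-1=\|Nv_j\|-1$. Then $|\tau_j|\le\|(N-I)v_j\|$. By the definition of $\Delta_j$ and by (3),
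$$\langle h,u_j\rangle=\Delta_j+\tau_j,\qquad\sum_j\lambda_j\tau_j^2\le\|N-I\|_{\mathrm F}^2.\tag{7}$$

Using (2), the three terms of $J$ change as follows:
$$\begin{aligned}
\|w'\|^2-\|w\|^2&=\|h\|^2+2\sum_j\lambda_j(\Delta_j+\tau_j),\\
\operatorname{tr}(C'-C)&=\operatorname{tr}(N^2-I)-\sum_j\lambda_j(\tau_j^2+2\tau_j),\\
\ln\det C'-\ln\det C&=2\ln\det N .
\end{aligned}$$
The terms linear in $\tau_j$ cancel. By (7) and the identity $\operatorname{tr}(N^2-I)-\|N-I\|_{\mathrm F}^2=2\operatorname{tr}(N-I)$,
$$J(w',C')-J(w,C)\ge\|h\|^2+2\sum_j\lambda_j\Delta_j+2\sum_\nu(\nu-1-\ln\nu),$$
where $\nu$ runs over the eigenvalues of $N$. Now $2(\nu-1-\ln\nu)$ is at least $(\nu-1)^2$ for $\nu\le1$, and at least $(\nu-1)^2/\nu$ for $\nu\ge1$. Since $\nu\le1+r$, it is always at least $(\nu-1)^2/(1+r)$. This proves (5).

For (6), put $u=z/\|z\|_C$ and $v=C^{1/2}u$, a unit vector. Applying the formula for $C^{-1}$ in (2) to $Cu$ gives
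$$u=Cu+\sum_j\lambda_j\langle v_j,v\rangle u_j .$$
Taking inner products with $Cu$ and with $h$, we obtain
$$1=\|Cu\|^2+\sum_j\lambda_j\langle v_j,v\rangle^2,$$
$$\langle h,u\rangle=\Big[\langle h,Cu\rangle+\sum_j\lambda_j\langle v_j,v\rangle\tau_j\Big]+\sum_j\lambda_j\langle v_j,v\rangle\Delta_j .$$
By Cauchy–Schwarz and (7), the bracket has absolute value at most $(\|h\|^2+\sum_j\lambda_j\tau_j^2)^{1/2}\le r$. Also $|\langle v_j,v\rangle|\le1$. Finally, $\Delta(z)=\langle h,u\rangle-(\|Nv\|-1)$, and $\|Nv\|$ differs from $1$ by at most $r$. $\square$

**Lemma 4 (Exchange Lemma).** *Let $T$ be separable.*

*(a) If $z$ is not safe for $T$ and $T\cup\{z\}$ is separable, then $F(T\cup\{z\})\ge F(T)+1/20$.*

*(b) If $z_i\in T$ has weight $\lambda_i\le1/12$, then $F(T\setminus\{z_i\})>F(T)-1/24$.*

*Proof.* Apply Lemma 3, with $(w',C')$ the solution for the modified sequence. A constraint of positive weight is tight at $(w,C)$. Hence $\lambda_j\Delta_j\ge0$ for every $z_j\in T$ that is retained. Let $L\ge0$ be the sum of these terms.

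(a) The old pair has $\langle w,z\rangle-\|z\|_C\le b-\frac12\|z\|_C$, and the new pair has $\langle w',z\rangle-\|z\|_{C'}\ge b$. So $\Delta(z)\ge1/2$, and (6) gives $r+L/2\ge1/4$. By (5), the value increases by at least
$$g(r)+2L\ge g(r+L/2)\ge g(1/4)=1/20.$$

(b) By (6), $|\Delta_i|\le2r+L+|\Delta_i|/12$. Hence $2\lambda_i|\Delta_i|\le\frac2{11}(2r+L)$. By (5), the change in value is at least
$$g(r)-\frac{4r}{11}=\frac7{11}(1+r)+\frac1{1+r}-\frac{18}{11}\ge2\sqrt{\frac7{11}}-\frac{18}{11}>-\frac1{24}.\qquad\square$$

The gap between the two constants suggests the potential
$$\Phi(T)=F(T)-\frac{|T|}{24}.\tag{8}$$
Adding an unsafe example raises $\Phi$ by at least $1/120$. Deleting an example of weight at most $1/12$ also strictly raises it.

**Theorem 1 (Convergence with Optimal Sparsity).** *Let $A\subseteq\mathcal K$ be nonempty, possibly infinite. Suppose that $\|z\|\le R$ and $\langle w^*,z\rangle\ge\gamma>0$ for all $z\in A$, where $\|w^*\|=1$. Let $d\ge d_\gamma(A)$ be an integer and $\beta=b/\gamma$. On any sequence of examples from $A$, the exchange perceptron holds at most $120d+12\beta\sqrt{6d}$ examples after each update. The number of updates is at most*
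$$120\left[(\beta+\sqrt{12d})^2+2d\ln\Big(1+\frac{R^2}{6d\gamma^2}\Big)\right].\tag{9}$$

*Proof.* After an update all weights exceed $1/12$, so the first claim follows from Lemma 2.

The potential starts at zero, gains at least $1/120$ per update, and never exceeds $F(T)$. It remains to bound $F(T)$ by the bracket in (9). Take $E$ from Lemma 1(a) for $T$, and put $\rho^2=6d\gamma^2$ and $\theta=\rho^2/(\rho^2+R^2)$. Let $C$ equal $\theta I$ on $E$ and $I$ on $E^\perp$. For $z\in T$ we have $\|z\|_C^2\le\theta R^2+\rho^2\le12d\gamma^2$. So $C$ and $w=(\beta+\sqrt{12d})w^*$ are feasible, and $J(w,C)\le\|w\|^2+2d\ln(1/\theta)$. $\square$

With $b=0$ the algorithm uses none of $R$, $\gamma$ and $d$. Every mistake causes an update, and $d_\gamma(A)\le R^2/\gamma^2$ by Lemma 1(b). The number of mistakes is therefore $O(R^2/\gamma^2)$, as in Novikoff's theorem, while the number of stored examples stays $O(d_\gamma(A))$. The guarantee for the budget perceptron of [6] requires a budget of order $R^2/\gamma^2$.

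## 4 Main Result

The set found by the exchange perceptron may depend on examples that it later discards. To remove this dependence we maximise the potential outright. For separable $Z$ define
$$\kappa(Z)=\operatorname*{argmax}_{T\subseteq Z}\ \Phi(T).\tag{10}$$
Inclusions between sequences refer to positions, and ties go to the set of positions with the smallest $\sum_i2^i$. The classifier is reconstructed as $w_{\kappa(Z)}$. It depends only on the unordered set of selected examples, and no side information is used.

A selection rule $\kappa$ is *stable* if $\kappa(Z)\subseteq Z'\subseteq Z$ implies $\kappa(Z')=\kappa(Z)$. Apart from its constants, the following lemma is due to [4, 15]. We include a short proof.

**Lemma 5 (Stable Compression Lemma).** *Let $\kappa$ be a stable selection rule on a family of sequences that is closed under taking subsequences. Suppose that $\kappa(Z)$ determines a set $M(\kappa(Z))$ of examples containing no member of $Z$. For any $\mathbf P$ and $\delta\in(0,1)$, with probability at least $1-\delta$ over $Z\sim\mathbf P^m$, if $Z$ belongs to the family then*
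$$\mathbf P\big[M(\kappa(Z))\big]\le\frac{8}{m}\Big(|\kappa(Z)|+\big\lceil\log_2(1/\delta)\big\rceil\Big).$$

*Proof.* Fix $s\ge0$, and put $\ell=\lceil\log_2(1/\delta)\rceil$ and $q=s+\ell$. Let $X_s$ equal $\mathbf P[M(\kappa(Z))]$ if $Z$ belongs to the family and $|\kappa(Z)|\le s$, and let it be zero otherwise.

Draw $m+q$ examples. Call a set $Q$ of $q$ positions *bad* if the remaining sequence $Z_Q$ belongs to the family, $|\kappa(Z_Q)|\le s$, and all examples in $Q$ lie in $M(\kappa(Z_Q))$. Each $Q$ is bad with probability $\mathbf EX_s^q$.

Now fix the examples, and colour each position red independently with probability $1/2$. For a bad $Q$, consider the event that all of $\kappa(Z_Q)$ is red and none of $Q$ is. It has probability at least $2^{-s-q}$. On this event, stability shows that $\kappa$ selects $\kappa(Z_Q)$ from the red subsequence. The colouring thus determines $Q$, as the set of positions whose examples lie in $M(\kappa(Z_Q))$. These events are therefore disjoint, and there are at most $2^{s+q}$ bad sets.

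It follows that $\mathbf EX_s^q\le2^{s+q}/\binom{m+q}q\le2^{s+q}(q/m)^q$. By Markov's inequality, $X_s>8q/m$ has probability at most $2^{-s-2\ell}$. The sum over $s\ge0$ is $2^{1-2\ell}\le\delta$. $\square$

> **Theorem 2 (Compression for Every Kernel).** *For every kernel and every offset, the rule (10) is stable, and $w_{\kappa(Z)}$ is a kernel expansion over $\kappa(Z)$ that is consistent with all of $Z$.*
>
> *(a) With $b=0$, every separable training set satisfies*
> $$|\kappa(Z)|\le120\,d_Z.$$
> *In particular, $|\kappa(Z)|\le120\,d_\gamma$ whenever $Z$ has margin at least $\gamma$.*
>
> *(b) With $b=0$ and for any $\mathbf P$, with probability at least $1-\delta$ over $Z\sim\mathbf P^m$, if $Z$ is separable then*
> $$\operatorname{err}(w_{\kappa(Z)})\le\frac8m\Big(120\,d_Z+\big\lceil\log_2(1/\delta)\big\rceil\Big).\tag{11}$$
>
> *(c) Let $1\le d_\gamma<\infty$, $\varepsilon>0$ and $b=\gamma\sqrt{10d_\gamma}/\varepsilon$. If $Z$ has margin at least $\gamma$, then $|\kappa(Z)|\le120\,d_\gamma(1+1/\varepsilon)$, and $w_{\kappa(Z)}$ has margin at least $\gamma/(1+\varepsilon)$ on $Z$.*

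*Proof.* The value $\Phi(T)$ depends only on $T$. Deleting unselected examples removes some competitors in (10) and does not change the tie-breaking order of the others. Hence $\kappa$ is stable.

Let $T=\kappa(Z)$. By Lemma 4(a), every example of $Z$ is safe for $T$, since otherwise adding it would raise $\Phi$. This gives consistency. By Lemma 4(b), every weight in $T$ exceeds $1/12$, so $|T|\le12\sum_j\lambda_j$.

Part (a) now follows from Lemma 2 with $\gamma=\gamma_Z$, $d=d_Z$ and $\beta=0$. Part (b) follows from (a) and Lemma 5, with $M(T)=\{z:\langle w_T,z\rangle\le0\}$.

For (c), apply Lemma 2 with $d=d_\gamma$ and $\beta=\sqrt{10d}/\varepsilon$. It gives $|T|\le120d+12\sqrt{60}\,d/\varepsilon$ and $\|w_T\|\le(1+\varepsilon)\beta$. Safety gives $\langle w_T,z\rangle>b=\beta\gamma$ for every $z\in Z$. $\square$

The following counting argument, in the manner of [12], shows that no kernel admits a better order of sparsity.²

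**Theorem 3 (Converse).** *Consider any kernel and any $\gamma$ with $1\le d=d_\gamma<\infty$.*

*(a) There is a training set of margin at least $\gamma$ for which every consistent expansion in the training examples has more than $d/10$ terms.*

*(b) Every scheme that reconstructs a consistent classifier of any form from a subset of the labelled examples keeps more than $d/10$ of them on some training set of margin at least $\gamma$.*

*Proof.* All $2^d$ labellings of $d$ shattered inputs have margin at least $\gamma$. Put $s=\lfloor d/10\rfloor$. Both claims are immediate if $s=0$, so let $s\ge1$. Recall that $\sum_{i\le s}\binom di\le(ed/s)^s$.

The expansions in $s$ fixed inputs form a linear space of dimension at most $s$. They shatter at most $s$ points, so by Sauer's lemma they realise at most $(ed/s)^s$ labellings. Over all choices of the $s$ inputs, the number of labellings realised is at most
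$$(ed/s)^{2s}\le(10e)^{d/5}<2^d .$$
This proves (a). For (b), the number of labelled subsets of size at most $s$ is at most $2^s(ed/s)^s<2^d$. $\square$

The error bound is optimal in the same sense. Suppose $d_\gamma\ge2$ and $\delta\le1/100$, and apply the lower bound of [11] to a shattered set. For every learner there is then a distribution of margin $\gamma$ on which its error is $\Omega(\min\{1,(d_\gamma+\ln(1/\delta))/m\})$ with probability at least $\delta$.

## 5 Impact on the Foundations of Kernel Machines

Two sharp error bounds are known for the SVM. One has the dimension of $\mathcal K$ as its complexity term [4], and the other has $R^2/\gamma_Z^2$, where $R=\max_i\|z_i\|$ [16]. Since $d_Z\le\min\{\dim\mathcal K,R^2/\gamma_Z^2\}$, the guarantee (11) for the sparse classifier is as good as both, up to a constant. It can also be much better.

For example, let the inputs be pairs $(x',x'')$, where $x'\in\mathbb R^n$ has norm at most $L$ and $x''\in\ell_2$ has norm at most one. Use the linear kernel and $\gamma=n^{-1/2}$. Then $n\le d_\gamma\le3n$, because $n$ orthonormal vectors are shattered and Lemma 1(b) applies with $\rho=1$. Table 1 compares the available sparsity guarantees.

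| method | general bound | in the example |
|---|---|---|
| essential support vectors [4] | $O(\dim\mathcal K)$ | $\infty$ |
| perceptron [14, 15] | $R^2/\gamma^2$ | $n(L^2+1)$ |
| boosting, with side information [2] | $\tilde O(d_\gamma\log m)$ | $\tilde O(n\log m)$ |
| Theorem 2 | $120\,d_\gamma$ | at most $360\,n$ |

Table 1: Bounds on the number of examples kept. Bounds based on determinants of the Gram matrix, as for the second-order perceptron [7], also grow with $L$.

Three further consequences are immediate.

- **Normalisation.** For $b=0$, program (1) is unchanged when each example is multiplied by its own positive scalar. In Theorem 2(a,b) one may therefore replace $d_Z$ by its minimum over all such rescalings, chosen after seeing the data. Rescaling to unit length recovers the normalised margin guarantee of [14], up to a constant.
- **Near-maximal margins.** Theorem 2(c) replaces $R^2/\gamma^2$ by $d_\gamma$ in the $O(R^2/(\varepsilon\gamma^2))$ sparsity obtained from coresets [13]. By Theorem 1 and Lemma 2, the exchange perceptron with the same offset finds such a classifier.
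- **Inseparable data.** Given any unit vector $w$, apply the scheme to the examples on which $w$ has margin at least $\gamma$. The result has at most $120d_\gamma$ terms and makes no more training errors than $w$ makes margin errors. Sparsification results of this kind, with $O(R^2/\gamma^2)$ terms, appear in [8].

The rule (10) involves a search over subsets. Optimal sparsity and optimal error can also be reached together by convex programming. We count exact solutions of (1), each of which has at most $m$ constraints and $O(m^2)$ variables.

**Theorem 4 (Learning by Convex Programming).** *There is a randomised learner, given only the kernel, the training set and $\delta$, with the following property. Suppose that $\|z\|\le R$ and $\langle w^*,z\rangle\ge\gamma>0$ almost surely, where $\|w^*\|=1$, and let $d=d_\gamma<\infty$. The learner solves*
$$O\Big(d\ln\Big(2+\frac{R^2}{d\gamma^2}\Big)+\ln\frac1\delta\Big)$$
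*instances of (1) and returns a kernel expansion with $O(d)$ terms. With probability at least $1-\delta$ its error is $O((d+\ln(1/\delta))/m)$.*

*Proof.* We may assume $m\ge4$. Put $b=0$ and $n=\lfloor m/4\rfloor$, and form consecutive blocks of $2n$, $n$ and $n$ examples. Let $Z_t$ consist of the first $t$ examples. The learner has three steps.

1. Draw $\ell=\lceil\log_2(4/\delta)\rceil$ indices $t$ independently and uniformly from $\{n,\dots,2n-1\}$. Let $\hat t$ be one of them for which the fewest examples of the second block are unsafe for $Z_t$. Let $G$ be the set of all vectors safe for $Z_{\hat t}$.
2. Run the exchange perceptron on $Z_{\hat t}$, ending with a set $B$.
3. Starting from $T=B$, repeatedly add the first example of the third block that lies in $G$ and is unsafe for $T$, with no deletions. Return $w_T$ when none remains.

*Sparsity and cost.* If all members of a finite set $U$ are safe for $T\subseteq Z$, then $(2w_T,C_T)$ is feasible for $U$. By Lemma 2,
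$$F(U)\le F(T)+3\|w_T\|^2\le F(T)+30d .$$
Using this twice, every finite $U\subseteq G$ has $F(U)\le F(Z_{\hat t})+30d\le F(B)+60d$. Since $B\subseteq G$, Lemma 4(a) limits step 3 to $1200d$ additions. Together with Theorem 1, this proves the claims on sparsity and cost.

*The mass outside $G$.* We use the forward and reverse martingale argument of [1]. Let $\varepsilon_t$ be the probability that a fresh example is unsafe for $Z_t$, and let $\xi_t$ indicate that $z_{t+1}$ is unsafe for $Z_t$. Sums below run over $n\le t<2n$.

If one of $t+1$ examples is unsafe for the other $t$, then the two parts of Lemma 4 force its weight in the full sequence to exceed $1/12$. By Lemma 2 there are at most $120d$ such examples. Condition on the unordered first $t+1$ examples and on the sequence of later ones. This fixes $\xi_{t+1},\xi_{t+2},\dots$, and by exchangeability $\xi_t=1$ has conditional probability at most $120d/n$.

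A Bernoulli variable $\xi$ of mean $p$ satisfies $\mathbf Ee^{\xi}\le e^{2p}$ and $\mathbf Ee^{-\xi}\le e^{-p/2}$. We apply the first inequality successively under the conditioning just described, and the second successively under conditioning on $Z_t$. This gives
$$\mathbf E\exp\Big(\sum_t\xi_t\Big)\le e^{240d},\qquad\mathbf E\exp\Big(\sum_t(\varepsilon_t/2-\xi_t)\Big)\le1 .$$
By Cauchy–Schwarz, $\mathbf E\exp(\sum_t\varepsilon_t/4)\le e^{120d}$. So, except with probability $\delta/4$, the average $\bar\varepsilon$ of the $\varepsilon_t$ is at most $4(120d+\ln(4/\delta))/n$.

At least half the indices have $\varepsilon_t\le2\bar\varepsilon$. Step 1 draws one of them, except with probability $\delta/4$. Let $V_t$ count the examples of the second block that are unsafe for $Z_t$, and put $a=\ln(8\ell/\delta)$. The same two Bernoulli inequalities and a union bound show that, except with probability $\delta/4$,
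$$n\varepsilon_t/2-a\le V_t\le2n\varepsilon_t+a$$
for all indices drawn. On these events,
$$\mathbf P[z\notin G]=\varepsilon_{\hat t}\le8\bar\varepsilon+4a/n=O\big((d+\ln(1/\delta))/m\big).$$

*Errors inside $G$.* Condition on steps 1 and 2. Step 3 is a stable selection rule on the third block, since deleting unselected examples does not change its run. Apply Lemma 5 with confidence parameter $\delta/4$, taking for $M$ the vectors of $G$ that are unsafe for the final $T$. It gives $\mathbf P[M]=O((d+\ln(1/\delta))/m)$. Every misclassified example lies in $M$ or outside $G$. $\square$

Finally, the results extend to real-valued functions. General compression bounds for that setting involve both the fat-shattering dimension and its dual [17], and rates for greedy kernel approximation are given in [25]. For kernels, the fat-shattering dimension alone suffices.

**Corollary 1 (Sparse Uniform Approximation).** *Let $\varepsilon>0$, $\eta\ge0$ and $d=\max\{d_\varepsilon,1\}<\infty$. Let $f(x)=\langle w^*,\phi(x)\rangle$ with $\|w^*\|\le1$.*

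*(a) Every sample with real labels satisfying $|f(x_i)-y_i|\le\eta$ can be compressed, without knowledge of $f$, to $O(d)$ examples and $O(d)$ bits. These determine a kernel expansion $\hat f$ with $|\hat f(x_i)-y_i|<\eta+\varepsilon$ for all $i$.*

*(b) If the kernel is bounded, there is a kernel expansion $\hat f$ with $O(d)$ terms and $\sup_{x\in\mathcal X}|\hat f(x)-f(x)|\le\varepsilon$.*

*Proof.* Replace $(x_i,y_i)$ by the two vectors
$$z_i^\pm=(\pm\phi(x_i),\ \eta+\varepsilon\mp y_i)\in\mathcal K\oplus\mathbb R .$$
The vector $(w^*,1)$ has margin at least $\varepsilon/\sqrt2$ on them. By Lemma 1(a), applied to the $\phi(x_i)$, they lie within $\varepsilon\sqrt{6d}$ of a subspace of dimension at most $2d+1$. By Lemma 1(b), their margin dimension at scale $\varepsilon/\sqrt2$ is at most $18d$.

Theorem 2(a) selects $O(d)$ of these vectors, each specified by an example and a sign, and reconstructs a consistent $(w,\tau)$. Consistency with both $z_i^+$ and $z_i^-$ says that
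$$|\langle w,\phi(x_i)\rangle-\tau y_i|<\tau(\eta+\varepsilon).$$
Thus $\tau>0$, and $\hat f=\langle w,\phi(\cdot)\rangle/\tau$ proves (a).

For (b), take $\eta=0$ and form these vectors for all pairs $(x,f(x))$. The resulting set is bounded, and the estimate $18d$ holds for each of its finite subsets. Run the exchange perceptron with $b=0$ for as long as some vector is unsafe. By Theorem 1 it stops, holding $O(d)$ vectors. $\square$

## 6 Conclusion

We have shown that the capacity of large margin classifiers and the sparsity guaranteed by their margin agree, for each kernel, up to a universal constant. A single stable compression scheme attains this sparsity and the optimal generalisation error. This gives a precise form to the suggestion of [14]: up to constants, every distribution-free guarantee that separability with a margin allows for a given kernel can be obtained from sparsity alone.

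The constants have not been optimised, and in applications Lemma 5 should be used with the observed size of the compression set. We also leave one algorithmic question open. The exchange perceptron is consistent but need not be stable, and the learner of Theorem 4 need not be consistent with the whole training set. Can a stable, consistent selection of $O(d_\gamma)$ examples be computed in polynomial time?

## Footnotes

¹ We make the usual measurability assumptions. All constants implicit in $O(\cdot)$ and $\Omega(\cdot)$ are universal.

² The factor $1/\varepsilon$ in Theorem 2(c) is also necessary for some kernels. Take $z_i=\gamma e_0+e_i$ for $i=1,\dots,m$, with orthonormal $e_0,\dots,e_m$ and $\gamma,\varepsilon\le1$. Then $d_\gamma\le2/\gamma^2$. An expansion with $s<m$ terms has margin at most $\gamma(1+1/(s\gamma^2))^{-1/2}$ on an unused example. Reaching margin $\gamma/(1+\varepsilon)$ thus requires $s\ge d_\gamma/(6\varepsilon)$.
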